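\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\CR}{\mathcal{CR}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Exact Closed-Loop Policies for Dynamic SQP\\ without Constraint Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Closed-loop sequential quadratic programming (SQP) corrects a trajectory update with feedback derived from the tails of its quadratic sub-problem. Singh, Slotine and Sindhwani compute this feedback exactly, on one polyhedron per time-step, when every one-step problem satisfies the linear independence constraint qualification (LICQ). We show that on an open set of problems this hypothesis fails and the desired Jacobian does not exist. We then give a backward pass, linear in the horizon $N$, that needs neither LICQ nor strict complementarity. Combined with one linear program and a quadratic tie-break, it returns the exact policy and cost-to-go at every feasible state near the nominal one. For all constraint offsets outside finitely many hyperplanes, there are no ties and the linear program has at most $n$ equations, where $n$ is the state dimension. Near the nominal state, the cost-to-go then has $O(N^{\lfloor n/2\rfloor})$ pieces, while the policy has only $O(N^{\lfloor (n-1)/2\rfloor})$ gains. Both exponents are attained on an open set of single-input problems. If either of the two generic conditions behind these bounds is dropped, the number of gains can be exponential.
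\end{abstract}

\section{Introduction}

Trajectory optimization asks for controls $u_k\in\reals^m$ and states $x_k\in\reals^n$, starting from a given $x_0$, that solve
\begin{equation}
\min_{\bm u,\bm x}\ \sum_{k=0}^{N-1}l_k(x_k,u_k)+l_N(x_N)\quad\mathrm{s.t.}\quad x_{k+1}=f(x_k,u_k),\quad c^u_k(u_k)\ge0,\quad c^x_{k+1}(x_{k+1})\ge0 .
\label{trajopt}
\end{equation}
Shooting SQP obtains a search direction from a quadratic program (QP) and rolls it out through $f$. The rollout drifts from the linear prediction, and feedback can compensate for the drift. The natural feedback at time-step $k$ is the optimal policy of the part of the QP that remains from $k$ onward.

Singh, Slotine and Sindhwani \cite[Theorem~1]{SSS} compute this policy by dynamic programming (DP). Their recursion differentiates the primal and dual solutions of a one-step QP at each time-step. If all of these QPs satisfy LICQ, it returns an affine law, a quadratic function, and a polyhedron containing the nominal state on which these equal the optimal policy and cost-to-go.

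This hypothesis is much stronger than LICQ for the whole QP. It requires the constraints active at $(u_k,x_{k+1})$ to be independently adjustable through $u_k$ alone. For the Euler-discretized car of \cite{SSS}, the next position does not depend on the current input, so any active position constraint violates it. Moreover, a better proof would not remove the difficulty. We will see that many affine pieces of the policy can meet exactly at the nominal state, and keep meeting there under all small changes of the data. An exact local theory has to describe all of these pieces.

\medskip
\noindent{\bf Contributions:} Theorem~\ref{thm:main} strengthens \cite[Theorem~1]{SSS} in three ways. First, it removes the LICQ and differentiability hypotheses. Second, its set of validity contains the polyhedron of \cite{SSS} and always includes every feasible state near the nominal one. Third, it determines the complexity of this complete local policy for generic problems. The optimal response to a small deviation releases at most $n$ active constraints, however long the horizon, and it can be computed exactly in $O(N)$ operations. The cost-to-go and the policy have $O(N^{\lfloor n/2\rfloor})$ and $O(N^{\lfloor (n-1)/2\rfloor})$ local pieces, respectively. Theorem~\ref{thm:sharp} shows that both exponents are optimal and that both generic conditions are needed.

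\medskip
\noindent{\bf Related Work:} We build on two known tools: Riccati recursions for equality-constrained problems \cite{LT,Vanroye,DAOCP}, and the description of directional derivatives by a linear program (LP) followed by a QP \cite{RD,BS}. The former keep the active set fixed, and the latter treats one direction at a time. Multi-parametric methods \cite{BMDP,TJB,PS,MM,AA} enumerate regions, whose number can be exponential \cite{GJM,LLY}. To our knowledge, the sharp local bounds proved here are new. Appendix~\ref{app:related} gives a closer comparison.

\section{Shooting SQP and Its Tail Problems}

From now on $x_k$ and $u_k$ denote perturbations of the current SQP iterate, written $\delta x_k$ and $\delta u_k$ in \cite{SSS}. The QP sub-problem is
\begin{equation}
\begin{split}
\min_{\bm u,\bm x}\quad&\sum_{k=0}^{N-1}\tilde l_k(x_k,u_k)+\tilde l_N(x_N)\\
\mathrm{s.t.}\quad&x_0=0,\quad x_{k+1}=A_kx_k+B_ku_k,\quad c_k+C_kx_k+D_ku_k\ge0,\quad k=0,\ldots,N-1 .
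\end{split}
\label{qp}
\end{equation}
Each $\tilde l_k$ is quadratic with Hessian $Z_k$, and $r_k$ denotes the coefficient of its linear term in $u_k$. Each time-step has at most $n_c$ inequality rows, where $n_c\ge1$. We call the vectors $c_k$ the \emph{offsets}. A constraint on $x_{k+1}$ is assigned to time-step $k$ by substituting the dynamics.

Our only standing assumption is that \eqref{qp} is feasible and, after the states are eliminated, strictly convex in $\bm u$. Its solution $(\bm x^*,\bm u^*)$ is the \emph{nominal} solution. We take it as given, together with any one of its multiplier vectors. Operation counts refer to exact arithmetic.

The \emph{tail problem} at $k$ consists of the costs and constraints from time-step $k$ onward, with $x_k=x$ prescribed. Its Hessian in the controls is a principal submatrix of that of \eqref{qp}, and so is positive definite. Let $\X_k$ be the polyhedron of states $x$ for which it is feasible. Let $V_k(x)$ be its optimal value and $\pi_k^*(x)$ its optimal first control.

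\subsection{Regions and Pieces}

Let $I$ be a set of rows of the tail problem whose gradients with respect to the tail controls are linearly independent. Impose these rows as equalities and discard the others. The resulting solution and multiplier are affine in $x$. As in \cite{BMDP}, the \emph{critical region} $\CR_k^I$ is the polyhedron on which this solution satisfies the discarded rows and this multiplier is nonnegative. On $\CR_k^I$ the affine solution is optimal. We call $I$ \emph{incident} if $x_k^*\in\CR_k^I$.

Our policy will be exact on the set
\[
\St_k:=\{x\in\X_k:\ \text{the optimal tail controls from } x_k^*+t(x-x_k^*)\text{ are affine in } t\in[0,1]\}.
\]
This set contains every incident region. It also contains the polyhedron of \cite[Theorem~1]{SSS} whenever that theorem applies. Indeed, that polyhedron contains $x_k^*$ and is mapped into the next one by an optimal affine law, so all the tail controls are affine on it.

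Let $\#V_k$ be the least number of quadratic functions such that, at every point of $\X_k$ near $x_k^*$, the function $V_k$ agrees with one of them. Define $\#\pi_k^*$ in the same way with affine maps. These numbers depend only on the problem, and not on a choice of algorithm or partition.

\section{Dynamic Programming without LICQ}

\subsection{Slack-Based Sensitivity}

Let $\bar C_k,\bar D_k$ be the rows of $C_k,D_k$ that are active at the nominal solution, and let $y_k^*\ge0$ be their multipliers. For deviations $\xi_j=x_j-x_j^*$ and $v_j=u_j-u_j^*$, the slacks of these rows are $s_j=\bar C_j\xi_j+\bar D_jv_j$. Fix $k$, write $\xi=\xi_k$, and stack the vectors with $j\ge k$ into $\bm v$, $\bm s$ and $\bm y_k^*$. Eliminating the later states gives
\begin{equation}
\bm s=F_k\xi+G_k\bm v\in\reals^{M_k},
\label{slack}
\end{equation}
where $M_k\le n_cN$ is the number of active rows in the tail. The matrices $F_k$ and $G_k$ are used only in the analysis.

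Define costates by $\lambda_N=\nabla\tilde l_N$ and $\lambda_k=\nabla_x\tilde l_k+A_k^T\lambda_{k+1}-\bar C_k^Ty_k^*$, with gradients taken at the nominal solution. Stationarity reads $\nabla_u\tilde l_k+B_k^T\lambda_{k+1}=\bar D_k^Ty_k^*$. For $j<N$, the first-order change in $\tilde l_j$ is therefore $\lambda_j^T\xi_j-\lambda_{j+1}^T\xi_{j+1}+y_j^{*T}s_j$. Summing over the tail, its cost is exactly
\begin{equation}
V_k(x_k^*)+\lambda_k^T\xi+\bm y_k^{*T}\bm s+\Omega_k(\xi,\bm v),\qquad
\Omega_k:=\frac12\sum_{j=k}^{N-1}\begin{bmatrix}\xi_j\\v_j\end{bmatrix}^TZ_j\begin{bmatrix}\xi_j\\v_j\end{bmatrix}+\frac12\xi_N^TZ_N\xi_N .
\label{cost}
\end{equation}
For small deviations the linear term dominates. This suggests choosing the slacks first, at the prices $\bm y_k^*$, and then minimizing $\Omega_k$ with the slacks prescribed.

The multiplier set of the tail problem at $x_k^*$ and its \emph{rank defect} are
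\[
\Y_k:=\{\bm y\ge0:\ G_k^T\bm y=G_k^T\bm y_k^*\},\qquad d_k:=M_k-\rank G_k .
\]
Exactness will require no further hypothesis. The complexity bounds use the following two conditions.

\smallskip
\noindent{\bf(LI)} The full-horizon problem \eqref{qp} satisfies LICQ, that is, $d_0=0$.

\smallskip
\noindent{\bf(ND$_k$)} For every $\bm y\in\Y_k$, the rows of $G_k$ indexed by the support of $\bm y$ span the row space of $G_k$.

\smallskip
\noindent Condition (ND$_k$) is nondegeneracy of $\Y_k$ in the sense of the simplex method. When $d_k=0$ it is strict complementarity. Note that (LI) allows $d_k>0$ for $k\ge1$, because a tail problem cannot use the earlier controls.

\subsection{DP Recursion for Computing the Local Policy}

We first describe the recursion, and then state its properties in Theorem~\ref{thm:main}. Empty matrices are allowed throughout.

\medskip
\noindent{\bf Initialization}: Set $P_N=Z_N$, and let $E_N$ have no rows.

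\medskip
\noindent{\bf Time-step $k=N-1,\ldots,0$}: Form
\[
\hat C=\begin{bmatrix}\bar C_k\\E_{k+1}A_k\end{bmatrix},\qquad
\hat D=\begin{bmatrix}\bar D_k\\E_{k+1}B_k\end{bmatrix},\qquad
Q_k=Z_k+\begin{bmatrix}A_k&B_k\end{bmatrix}^TP_{k+1}\begin{bmatrix}A_k&B_k\end{bmatrix}.
\]
Let the columns of $U_k$ be a basis of $\ker[\hat C\ \hat D]^T$. Extend them by the columns of $W_k$ to a basis of $\ker\hat D^T$. Let the columns of $\Gamma$ be a basis of $\ker\hat D$.

\medskip
\noindent{\bf Recurse}: With $\hat D^+$ denoting the pseudoinverse, compute
\begin{equation}
\begin{gathered}
H_k=\Gamma(\Gamma^TQ_{k,uu}\Gamma)^{-1}\Gamma^T,\qquad L_k=(I_m-H_kQ_{k,uu})\hat D^+,\qquad K_k=-L_k\hat C-H_kQ_{k,ux},\\
E_k=W_k^T\hat C,\qquad P_k=\begin{bmatrix}I_n\\K_k\end{bmatrix}^TQ_k\begin{bmatrix}I_n\\K_k\end{bmatrix}.
\end{gathered}
\label{sweep}
\end{equation}
This pass is run once. The stored matrices define the following functions of a slack sequence $\bm s$, starting from an empty $\sigma_N$ and from $p_N=0$, $\rho_N=0$:
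\begin{equation}
\begin{gathered}
h_k=\begin{bmatrix}s_k\\\sigma_{k+1}\end{bmatrix},\qquad\sigma_k=W_k^Th_k,\qquad\tau_k=U_k^Th_k,\qquad w_k=L_kh_k-H_kB_k^Tp_{k+1},\\
p_k=(Q_{k,xu}+K_k^TQ_{k,uu})w_k+(A_k+B_kK_k)^Tp_{k+1},\qquad
\rho_k=\tfrac12w_k^TQ_{k,uu}w_k+p_{k+1}^TB_kw_k+\rho_{k+1}.
\end{gathered}
\label{vectors}
\end{equation}
All of these are linear in $\bm s$, except $\rho_k$, which is quadratic. Put $\Psi_k(\xi,\bm s):=\frac12\xi^TP_k\xi+p_k(\bm s)^T\xi+\rho_k(\bm s)$.

\medskip
\noindent{\bf Policy}: Given $x=x_k^*+\xi$, solve the LP
\begin{equation}
\min_{\bm s\ge0}\ \bm y_k^{*T}\bm s\quad\mathrm{s.t.}\quad\sigma_k(\bm s)=E_k\xi,\qquad\tau_j(\bm s)=0,\quad j=k,\ldots,N-1 .
\label{lp}
\end{equation}
Let $\hat{\bm s}$ be its solution, with ties broken by minimizing $\Psi_k(\xi,\cdot)$. Return
\begin{equation}
\hat\pi_k(x):=u_k^*+K_k\xi+w_k(\hat{\bm s}),\qquad
\hat V_k(x):=V_k(x_k^*)+\lambda_k^T\xi+\bm y_k^{*T}\hat{\bm s}+\Psi_k(\xi,\hat{\bm s}).
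\label{policy}
\end{equation}

To state the bounds, define for $M>d\ge1$
\[
\Phi(M,d):=\binom{M-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{M-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1},
\]
and set $\Phi(M,d)=1$ if $d=0$ or $M=d$. For $M\ge1$ we have $\Phi(M,d)\le2M^{\lfloor d/2\rfloor}$, and $\Phi(M,d)=\Theta(M^{\lfloor d/2\rfloor})$ for fixed $d$. The following theorem is proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Let \eqref{qp} be feasible and strictly convex in $\bm u$. Then the backward pass \eqref{sweep} is well-defined and takes $O(N(n+m+n_c)^3)$ operations, and $\hat{\bm s}$ exists and is unique whenever \eqref{lp} is feasible. For $k=0,\ldots,N-1$, the following hold.
\begin{enumerate}
\item[(a)] \emph{Exactness.} The union of the incident regions, and hence also $\St_k$, contains a neighborhood of $x_k^*$ relative to $\X_k$. For every $x\in\St_k$, problem \eqref{lp} is feasible and
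\[
\pi_k^*(x)=\hat\pi_k(x),\qquad V_k(x)=\hat V_k(x).
\]
\item[(b)] \emph{Size of the LP.} Problem \eqref{lp} has exactly $d_k$ equations. Under \emph{(LI)}, $d_k\le n$. Under \emph{(ND$_k$)}, it has at most one optimal solution, and this solution has at most $d_k$ nonzero entries.
\item[(c)] \emph{Complexity.} Assume \emph{(LI)} and \emph{(ND$_k$)}. For fixed $n,m,n_c$, evaluating \eqref{policy} takes $O(N)$ operations. The incident sets are exactly the supports of the vertices of $\Y_k$, and each incident region has nonempty interior. The number $\#V_k$ equals the number of these vertices, and
\[
\#V_k\le\Phi(M_k,d_k)\le2(n_cN)^{\lfloor n/2\rfloor},\qquad
\#\pi_k^*\le2^{n_c+1}(n_cN)^{\lfloor(n-1)/2\rfloor}.
\]
\item[(d)] \emph{Genericity.} Fix all data except the offsets. Then \emph{(LI)} and all the conditions \emph{(ND$_k$)} hold for every feasible instance whose offsets lie outside a finite union of hyperplanes. Alternatively, fix all data except $(r_0,\ldots,r_{N-1})$. Then all the conditions \emph{(ND$_k$)} hold when this vector lies outside a finite union of hyperplanes.
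\end{enumerate}
\end{theorem}

\begin{remark}
Under the one-step LICQ of \cite{SSS}, every $\bar D_k$ has independent rows, so \eqref{lp} has no equations. If the active multipliers are positive, then $\hat{\bm s}=0$, and \eqref{policy} reduces to the single affine law and quadratic of \cite{SSS}. Without one-step LICQ, positive multipliers give $\hat{\bm s}=0$ exactly when $E_k\xi=0$. Freezing the active set thus describes the tail solution only on a subspace. In Section~\ref{sec:cyclic} that subspace is $\{0\}$.
\end{remark}

\begin{remark}
The two exponents in (c) differ when $n$ is even. For $n=2$ the number of gains is bounded independently of the horizon, although the cost-to-go can have $N$ pieces. For $n=4$, the dimension of the car and acrobot models in \cite{SSS}, the orders are $N$ and $N^2$. Formula \eqref{policy} does not enumerate these pieces.
\end{remark}

\subsection{Closed-Loop Rollout}

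The policy fits into the hybrid SQP method of \cite{SSS} as follows.

\smallskip
\noindent\emph{Step 1}: Solve \eqref{qp}, and record its active rows and multipliers.

\smallskip
\noindent\emph{Step 2}: Run the backward pass \eqref{sweep}.

\smallskip
\noindent\emph{Step 3}: For step length $\alpha$, let $\xi$ be the realized state perturbation at time-step $k$ minus $\alpha x_k^*$. Apply the control perturbation $\alpha u_k^*+K_k\xi+w_k(\hat{\bm s})$, clipped to the input bounds.

\smallskip
For $\alpha=1$ this is the optimal tail policy whenever the realized perturbation lies in $\St_k$. If \eqref{lp} is infeasible, then so is the tail problem at $x_k^*+\xi$, and a fallback such as $\hat{\bm s}=0$ is needed.

\section{Extremal Examples}

\subsection{A Cyclic Polytope of Multipliers}\label{sec:cyclic}

Let $N>n\ge2$. Take points $a_1,\ldots,a_N$, in order, on the moment curve $t\mapsto(t,\ldots,t^n)$. Translate them so that the origin is interior to their convex hull and lies on no hyperplane through $n$ of them. Any $n$ of the points are then linearly independent. After a linear change of coordinates, the last $n$ are the unit vectors $e_1,\ldots,e_n$. Consider the single-input problem
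\begin{equation}
\begin{array}{llll}
0\le k<n:&x_{k+1}=x_k+e_{k+1}u_k,&\tilde l_k=\frac12u_k^2,&\\[2pt]
n\le k<N:&x_{k+1}=x_k-a_{k-n+1}u_k,&\tilde l_k=u_k+\frac12u_k^2,&u_k\ge0,\\[2pt]
k=N:&&\tilde l_N=\bm1^Tx_N,&x_N\ge0 .
\end{array}
\label{cyclic}
\end{equation}
It has only input bounds and state constraints. Distant bounds can be added to complete the input boxes without affecting the local solution.

\subsection{A Folding Construction}

Let $N\ge2$ and $n=3$. Consider the dynamics and constraints
\begin{equation}
(a,b,\omega)\mapsto(b,u,\omega),\qquad
\frac b5-\frac u{100}\le\omega\pm a\quad\text{at }k=1,\ldots,N-1,\qquad u_{N-1}\le0 .
\label{fold}
\end{equation}
Each backward step doubles the number of linear pieces in the boundary of the feasible set. The idea comes from Goldfarb's deformed cubes; see \cite{AZ,GJM}. Both examples are analyzed in Appendix~\ref{app:examples}.

\begin{theorem}\label{thm:sharp}
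The bounds of Theorem~\ref{thm:main}(c) are sharp in the following sense.
\begin{enumerate}
\item[(a)] Every instance of \eqref{qp} whose data are sufficiently close to those of \eqref{cyclic} satisfies \emph{(LI)} and \emph{(ND$_n$)}, and has $M_n=N$, $d_n=n$, and
\[
\#V_n=\Phi(N,n),\qquad\#\pi_n^*\ge\Phi(N-1,n-1).
\]
On this open set of instances, $\pi_n^*$ is not differentiable at $x_n^*$.
\item[(b)] For every $N\ge2$ there are two instances with $n=3$, $m\le4$, $n_c=3$ and $\#\pi_0^*\ge2^{N-1}$. The first satisfies \emph{(ND$_k$)} for all $k$. The second satisfies \emph{(LI)}.
\end{enumerate}
\end{theorem}

\section{Conclusions}

One-step LICQ is not needed for exact local feedback. One Riccati pass and an LP over the slacks, with a quadratic tie-break, describe the policy at all feasible states near the nominal one. Generically the local pieces of the cost-to-go correspond to the vertices of a polyhedron of dimension at most $n$, and we have determined the largest possible growth of both the cost-to-go and the policy with the horizon.

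Several questions remain. Without (ND$_k$), the tie-break can be as large as the tail problem itself, so we claim exactness but no savings in that case. The recursion makes exact rank and activity decisions, and we have not studied its floating-point behavior. Finally, our results concern the QP sub-problem. We have not analyzed or measured their effect on the convergence of the outer SQP iteration.

\appendices

\section{Related Work}\label{app:related}

Earlier work falls into three groups. The first concerns Riccati recursions with equality constraints. Laine and Tomlin \cite{LT} pass backward the part of a constraint that the current input cannot satisfy, and related eliminations appear in \cite{Vanroye,DAOCP}. The matrices $E_k,K_k,P_k$ in \eqref{sweep} are this construction applied to the nominal active set. We keep the right-hand sides as variables, which lets \eqref{lp} decide which constraints to release.

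The second group concerns sensitivity with nonunique multipliers. It is classical that a directional derivative can be found by an LP over the multipliers followed by a QP \cite{RD,BS}, and multi-parametric solvers use such problems to cross degenerate facets \cite{TJB,PS}. The two-level minimization in Theorem~\ref{thm:main}(a) is a primal form of this principle, and we include its short proof. What we add is that one backward pass serves all tails, and that generically the two levels reduce to one LP with at most $n$ equations. Barrier smoothing \cite{SSS,Frey} instead produces a single approximate gain. Generic LICQ and strict complementarity for a single program are also classical \cite{SR}. They do not transfer to the tail problems, whose initial states are chosen by the optimizer, as Theorem~\ref{thm:sharp}(a) shows.

The third group enumerates critical regions, either geometrically \cite{BMDP,TJB,PS}, by combinatorial adjacency \cite{AA}, or by extending active sets one time-step at a time \cite{MM}. Parametric QPs with exponentially many pieces are known \cite{GJM,LLY}. Theorem~\ref{thm:sharp}(b) adapts the doubling idea of those examples to show that our two conditions are needed. The main new statements are Theorem~\ref{thm:main}(c)--(d) and the matching Theorem~\ref{thm:sharp}(a).

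\section{Polyhedral Preliminaries}

We use three published results.
\begin{itemize}
\item \emph{Upper bound theorem} \cite{McM}. A $d$-dimensional polytope with at most $M$ vertices has at most $\Phi(M,d)$ facets.
\item \emph{Cyclic polytopes} \cite{Zie}. Take $M>d$ points in order on the moment curve in $\reals^d$. Any $d+1$ of them are affinely independent, and their convex hull has $\Phi(M,d)$ facets. A set of $d$ indices spans a facet exactly when any two indices outside it are separated by an even number of indices in it (Gale's evenness condition).
\item \emph{Fixed-dimensional LP} \cite{Meg}. For fixed $d$, an LP with $d$ variables and $M$ inequalities can be solved in $O(M)$ arithmetic operations.
\end{itemize}
We also use the standard fact that a point of $\Y_k$ is a vertex exactly when the rows of $G_k$ in its support are independent. Since $\Y_k$ may be unbounded, we record the following consequence of the upper bound theorem.

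\begin{lemma}\label{lem:ubt}
A $d$-dimensional polyhedron with at most $M$ facets, where $M\ge d$, has at most $\Phi(M,d)$ vertices.
\end{lemma}
\begin{proof}
The case $d=0$ is trivial. Otherwise, write the polyhedron in its affine hull as $\{\nu\in\reals^d:a_i^T\nu\le1\}$, with at most $M$ inequalities. A vertex $\nu$ determines the hyperplane $\{a:a^T\nu=1\}$, which supports the convex hull of the $a_i$ and is affinely spanned by some of them. Distinct vertices give distinct hyperplanes. If the convex hull is $d$-dimensional, these hyperplanes define facets, and the upper bound theorem applies. If not, there is at most one such hyperplane.
\end{proof}

\section{Computing the Local Policy using DP}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: The backward pass is well-defined.} Suppose it is defined down to $k+1$. By the formula for $P_j$, the number $\frac12\xi^TP_{k+1}\xi$ is the value of $\Omega_{k+1}$ along the trajectory from $\xi$ with $v_j=K_j\xi_j$. Hence $\frac12v^TQ_{k,uu}v=\Omega_k(0,\bm v)$ for a control sequence $\bm v$ that begins with $v$. Strict convexity gives $Q_{k,uu}\succ0$, so $H_k$ is defined.

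If $\nu^TE_k=0$, then $W_k\nu\in\ker[\hat C\ \hat D]^T=\range U_k$, and so $\nu=0$. Thus $E_k$ has independent rows, and there are at most $n$ of them. All matrices in one step therefore have $O(n+m+n_c)$ rows and columns, which gives the operation count.

\smallskip
\emph{Step 2: Prescribed slacks.} We claim that, for given $\xi$ and $\bm s$, system \eqref{slack} has a solution $\bm v$ if and only if the equations in \eqref{lp} hold. We also claim that in this case the minimum of $\Omega_k(\xi,\cdot)$ over the solutions is $\Psi_k(\xi,\bm s)$, and that the minimizer begins with $v_k=K_k\xi+w_k(\bm s)$.

For $k=N$ there are no controls or equations, and $\Omega_N=\Psi_N$. Assume the claims for $k+1$. A first control $v_k$ extends to a solution exactly when $\tau_j=0$ for all $j>k$ and
\begin{equation}
\hat C\xi+\hat Dv_k=h_k .
\label{onestep}
\end{equation}
Equation \eqref{onestep} is solvable exactly when $h_k-\hat C\xi$ is orthogonal to the columns of $U_k$ and $W_k$. This means $\tau_k=0$ and $\sigma_k=E_k\xi$, which proves the first claim.

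The solutions of \eqref{onestep} are $v_k=\hat D^+(h_k-\hat C\xi)+\Gamma\eta$. By induction, the least value of $\Omega_k$ with this first control is
\[
\frac12\begin{bmatrix}\xi\\v_k\end{bmatrix}^TQ_k\begin{bmatrix}\xi\\v_k\end{bmatrix}+p_{k+1}^T(A_k\xi+B_kv_k)+\rho_{k+1}.
\]
It is minimized when $\Gamma^T(Q_{k,uu}v_k+Q_{k,ux}\xi+B_k^Tp_{k+1})=0$. Solving for $\eta$ gives
\[
v_k=L_k(h_k-\hat C\xi)-H_k(Q_{k,ux}\xi+B_k^Tp_{k+1})=K_k\xi+w_k .
\]
Substitution gives the value $\Psi_k(\xi,\bm s)$ and completes the induction.

It follows that computing $\hat{\bm s}$ amounts to solving
\begin{equation}
\operatorname*{lex\,min}_{\bm v}\ \big(\bm y_k^{*T}(F_k\xi+G_k\bm v),\ \Omega_k(\xi,\bm v)\big)\quad\mathrm{s.t.}\quad F_k\xi+G_k\bm v\ge0 ,
\label{lex}
\end{equation}
where the second objective breaks ties in the first. If \eqref{lex} is feasible, its first objective is bounded below by zero, and so is minimized on a nonempty polyhedron. The second objective is a strictly convex quadratic and has a unique minimizer on that polyhedron. The slack vector of this minimizer is $\hat{\bm s}$. By the claims above and \eqref{cost}, its first control and its cost are given by \eqref{policy}.

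\smallskip
\emph{Step 3: Part (a).} At each $x\in\X_k$ the tail problem has a multiplier, because its constraints are affine. By Carath\'eodory's theorem for cones, the multiplier can be chosen with independent support. Hence the finitely many closed sets $\CR_k^I$ cover $\X_k$. Those that miss $x_k^*$ also miss a neighborhood of it. This proves the first assertion.

Let $x=x_k^*+\xi\in\St_k$, and let $\bar{\bm v}$ be the optimal control deviation, with slacks $\bar{\bm s}\ge0$. The optimal deviation at $x_k^*$ is zero. By the definition of $\St_k$, the deviation $t\bar{\bm v}$ is therefore optimal at $x_k^*+t\xi$ for all $t\in[0,1]$. Let $\bm v$ be feasible for \eqref{lex}, with slacks $\bm s$. For small $t>0$, the deviation $t\bm v$ is feasible at $x_k^*+t\xi$, since the nominally inactive rows remain satisfied. Then \eqref{cost} gives
\[
\bm y_k^{*T}\bar{\bm s}+t\,\Omega_k(\xi,\bar{\bm v})\le\bm y_k^{*T}\bm s+t\,\Omega_k(\xi,\bm v)\qquad\text{for all small }t>0 .
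\]
Thus $\bar{\bm v}$ solves \eqref{lex}, and Step 2 proves (a).

\smallskip
\emph{Step 4: Part (b).} Let $\Sigma_k$ be the matrix of the map $\bm s\mapsto(\sigma_k,\tau_k,\ldots,\tau_{N-1})$. This map is onto, by backward induction, because each $[W_j\ U_j]^T$ has full row rank. Step 2 with $\xi=0$ shows that $\ker\Sigma_k=\range G_k$. Hence $\Sigma_k$ has $M_k-\rank G_k=d_k$ rows.

Under (LI), $\Sigma_0$ has no rows, so every $U_j$ is empty. Then $d_k$ is the number of rows of $E_k$, which is at most $n$. Since these rows are independent, $E_k\xi=\sigma_k(\bm s)$ can be solved for $\xi$ for every $\bm s$. By Step 2,
\begin{equation}
\text{(LI)}\quad\Longrightarrow\quad[F_k\ G_k]\text{ has full row rank}\quad\Longrightarrow\quad\bm y\mapsto F_k^T\bm y\text{ is injective on }\Y_k .
\label{inj}
\end{equation}

Write the equations of \eqref{lp} as $\Sigma_k\bm s=\bm b$. The dual LP is
\begin{equation}
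\max_\nu\ \bm b^T\nu\quad\mathrm{s.t.}\quad\bm y:=\bm y_k^*-\Sigma_k^T\nu\ge0 .
\label{dual}
\end{equation}
Because $\range\Sigma_k^T=\ker G_k^T$, these vectors $\bm y$ are exactly the points of $\Y_k$. Suppose \eqref{lp} is feasible, and let $I$ be the support of a dual optimal $\bm y$. By complementary slackness, every primal optimum satisfies
\begin{equation}
\Sigma_k\bm s=\bm b,\qquad\bm s_I=0 .
\label{recover}
\end{equation}
The difference of two solutions of \eqref{recover} has the form $G_k\bm v$ and vanishes on $I$. Under (ND$_k$) the rows in $I$ span the row space of $G_k$, so the difference is zero. Also $|I|\ge\rank G_k$, so the solution has at most $d_k$ nonzero entries.

\smallskip
\emph{Step 5: The evaluation cost in (c).} Assume (LI) and (ND$_k$) in Steps 5--7. Split $W_j^T=[W_j'\ W_j'']$ according to the two blocks of $h_j$. The block of $\Sigma_k$ that multiplies $s_j$ is $W_k''\cdots W_{j-1}''W_j'$, so a running product forms $\Sigma_k$ in $O(N)$ operations. Problem \eqref{dual} has at most $n$ variables and $n_cN$ inequalities, and is solved in $O(N)$ operations by \cite{Meg}. It is feasible, and it is unbounded exactly when \eqref{lp} is infeasible. Otherwise \eqref{recover} determines $\hat{\bm s}$ through a linear system with at most $n$ equations and unknowns. One pass through \eqref{vectors} then gives \eqref{policy}.

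\smallskip
\emph{Step 6: The pieces of the cost-to-go.} By the optimality conditions, an independent set $I$ is incident exactly when its rows are nominally active and it contains the support of some $\bm y\in\Y_k$. Such a $\bm y$ is a vertex. By (ND$_k$) its support already spans the row space, so the support equals $I$. Conversely, the support of a vertex is incident and determines that vertex.

Fix a vertex $\bm y$ with support $I$. Let $\bm v^I(\xi)$ be the control deviation that defines $\CR_k^I$. It is linear in $\xi$, because $I$ is incident. By \eqref{inj}, there is a pair $(\xi,\bm v)$ whose slacks equal $0$ on $I$ and $1$ on the other active rows. The rows in $I$ span the row space of $G_k$, so $\bm v^I(\xi)$ produces the same slacks. At $x_k^*+t\xi$, for small $t>0$, these other active rows have positive slack. The nominally inactive rows and the multipliers on $I$ stay positive by continuity. All inequalities defining $\CR_k^I$ are then strict, so the region has nonempty interior.

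Along $\bm v^I(\xi)$ we have $\bm y^T\bm s=0$, and hence $\bm y_k^{*T}\bm s=(\bm y_k^*-\bm y)^TF_k\xi$. By \eqref{cost}, the quadratic that equals $V_k$ on $\CR_k^I$ has gradient $\lambda_k+F_k^T(\bm y_k^*-\bm y)$ at $x_k^*$. By \eqref{inj}, different vertices give different quadratics.

Each incident region is convex and has nonempty interior, so it has interior points arbitrarily close to $x_k^*$. A polynomial that agrees at every point of an open set with one of finitely many polynomials must equal one of them. Every one of these quadratics is therefore needed, and by (a) they suffice. Thus $\#V_k$ is the number of vertices of $\Y_k$. The same argument shows that $\#\pi_k^*$ is the number of distinct gains among the incident regions.

Starting at a vertex, we can increase all zero coordinates slightly and compensate on its support, which spans the row space. So $\Y_k$ contains a strictly positive point and has dimension $d_k$. It has at most $M_k$ facets, and Lemma~\ref{lem:ubt} gives the bound on $\#V_k$.

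\smallskip
\emph{Step 7: The number of gains.} Split a multiplier as $\bm y=(y_k,\bm y')$, where $y_k$ belongs to time-step $k$. Since
\[
G_k=\begin{bmatrix}\bar D_k&0\\F_{k+1}B_k&G_{k+1}\end{bmatrix},
\]
membership in $\Y_k$ means that $y_k\ge0$, $\bm y'\in\Y_{k+1}$, and
\begin{equation}
\bar D_k^Ty_k+B_k^TF_{k+1}^T\bm y'=\gamma ,
\label{stat}
\end{equation}
where $\gamma$ is the value of the left side at $\bm y_k^*$. For $k=N-1$, the set $\Y_N$ consists of the empty vector. Group the vertices of $\Y_k$ by the support $S$ of $y_k$. There are at most $2^{n_c}$ groups. In a nonempty group, the rows $\bar D_{k,S}$ are independent. Put $\mathcal K=\ker\bar D_{k,S}$.

Suppose first that $B_k\mathcal K=\{0\}$. For the support $I$ of any vertex in the group, the first control of $\bm v^I(\xi)$ lies in the affine set $\{v:\bar C_{k,S}\xi+\bar D_{k,S}v=0\}$. Moving within this set changes neither the next state nor the slack of any row in $I$. The first control therefore minimizes $\tilde l_k(x_k^*+\xi,u_k^*+v)$ over this set. The minimizer is unique, because $Z_{k,uu}$ agrees with $Q_{k,uu}\succ0$ on $\ker B_k$. It depends only on $S$ and $\xi$, so the whole group has one gain.

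Suppose instead that $B_k\mathcal K\ne\{0\}$, and define
\[
\Y^S:=\{\bm y'\in\Y_{k+1}:\ \gamma-B_k^TF_{k+1}^T\bm y'\perp\mathcal K\}.
\]
For each $\bm y'\in\Y^S$, equation \eqref{stat} has a unique solution $y_k$ supported in $S$, possibly with negative entries, and it depends affinely on $\bm y'$. At a vertex $(y_k,\bm y')$ in the group, $y_k$ is strictly positive on $S$. A short segment in $\Y^S$ centered at $\bm y'$ would therefore lift to a segment in $\Y_k$ centered at this vertex, which is impossible. Hence $\bm y'$ is a vertex of $\Y^S$, and it determines $y_k$.

Choose $v\in\mathcal K$ with $B_kv\ne0$. By \eqref{inj}, the map $\bm y'\mapsto F_{k+1}^T\bm y'$ embeds $\Y^S$ in the hyperplane $\{\mu\in\reals^n:(B_kv)^T\mu=v^T\gamma\}$. Thus $\dim\Y^S\le n-1$. As $\Y^S$ has at most $n_cN$ facets, Lemma~\ref{lem:ubt} bounds the size of the group by $2(n_cN)^{\lfloor(n-1)/2\rfloor}$. Summing over the groups proves (c).

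\smallskip
\emph{Step 8: Part (d).} Eliminate the states to write \eqref{qp} as the minimization of $\frac12\bm u^T\mathcal H\bm u+\bm g^T\bm u$ subject to $\bm c+\mathcal G\bm u\ge0$. There are finitely many sets of rows $\mathcal A$, so it suffices to treat the instances whose active set is a fixed $\mathcal A$. For these instances the matrices $G_k$ are fixed, and $G_0=\mathcal G_{\mathcal A}$.

The optimal gradient is $\mathcal H\bm u^*+\bm g=G_0^T\bm y_0^*$. Rows before time-step $k$ do not involve the tail controls, so the tail components of this gradient are $G_k^T\bm y_k^*$. If (ND$_k$) fails, that vector lies in one of the finitely many proper subspaces of $\range G_k^T$ spanned by rows of $G_k$. Taking tail components maps $\range G_0^T$ onto $\range G_k^T$. It is therefore enough to express the optimal gradient as an affine function of the varying data that is onto $\range G_0^T$. The exceptional data then lie in finitely many proper affine subspaces.

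First let the offsets vary. If $G_0$ has dependent rows, then $\bm c_{\mathcal A}=-G_0\bm u^*$ lies in the proper subspace $\range G_0$, which we exclude. Otherwise (LI) holds, and
\[
\bm y_0^*=(G_0\mathcal H^{-1}G_0^T)^{-1}(G_0\mathcal H^{-1}\bm g-\bm c_{\mathcal A}).
\]
This affine function of $\bm c$ is onto $\reals^{M_0}$, as required.

Now let $(r_0,\ldots,r_{N-1})$ vary, which translates $\bm g$ arbitrarily. The point $\bm u^*$ minimizes the objective on the fixed affine set $\{\bm u:\bm c_{\mathcal A}+G_0\bm u=0\}$. The gradient at the minimizer on this set is an affine function of $\bm g$ with values in $\range G_0^T$. Adding a vector of $\range G_0^T$ to $\bm g$ leaves the minimizer unchanged and adds the same vector to the gradient. So this function is also onto.
\end{proof}

\section{Example Details}\label{app:examples}

\subsection{A Cyclic Polytope of Multipliers}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
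In \eqref{cyclic}, the slack vector is $\bm s=(u_n,\ldots,u_{N-1},x_N)\in\reals^N$. In this proof $s_i$ denotes its $i$th entry. The dynamics give
\[
x_n=(u_0,\ldots,u_{n-1})=\sum_{i=1}^Ns_ia_i ,
\]
and the total cost is $\bm1^T\bm s+\frac12\|\bm u\|^2$. The nominal solution is therefore zero, with all $N$ rows active. The map $\bm u\mapsto\bm s$ is invertible, so (LI) holds and the multiplier is $\bm1$.

We have $\range G_n=\{\bm s:\sum_is_ia_i=0\}$. Hence $d_n=n$, and $\Y_n$ consists of the nonnegative vectors of the form $(1-a_i^T\nu)_{i=1}^N$ with $\nu\in\reals^n$. It is an affine copy of the polar of the cyclic polytope. Its $\Phi(N,n)$ vertices correspond to the facets of that polytope, and each vertex vanishes on exactly the $n$ indices of its facet. The support of each vertex thus consists of $N-n=\rank G_n$ independent rows. Every point of $\Y_n$ is a convex combination of vertices, so (ND$_n$) holds. Theorem~\ref{thm:main}(c) gives $\#V_n=\Phi(N,n)$.

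On the region of a facet with index set $J$, we have $x=\sum_{i\in J}s_ia_i$ and $\pi_n^*(x)=s_1$. If $1\in J$, the gain is a nonzero linear functional whose kernel is spanned by the $a_i$ with $i\in J\setminus\{1\}$. Any $n$ of the $a_i$ are independent, so different such facets give different kernels. Deleting the index $1$ identifies these facets with the $(n-1)$-subsets of $\{2,\ldots,N\}$ that satisfy Gale's condition. There are $\Phi(N-1,n-1)$ of them.

Now perturb all the data slightly. The square matrix $G_0$ stays invertible. The point at which all rows are active has a multiplier $\bm y^*$ close to $\bm1$, so it remains optimal and (LI) persists. The matrix $G_n$ keeps full column rank, and $\ker G_n^T$ varies continuously. Thus $\Y_n$ consists of the nonnegative vectors $(y_i^*-\tilde a_i^T\nu)_{i=1}^N$, with $\tilde a_i$ close to $a_i$. The $a_i$ are in affinely general position, so the convex hull of the points $\tilde a_i/y_i^*$ has the same facet index sets as before, and it still has the origin in its interior. Hence (ND$_n$) and the incident sets are unchanged. Each gain is obtained from a nonsingular linear system that depends continuously on the data, so distinct gains remain distinct.

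Finally, $\Phi(N-1,n-1)\ge2$. If $\pi_n^*$ had a Jacobian at $x_n^*$, it would equal the gain of every incident region, since these regions have nonempty interior. So no Jacobian exists.
\end{proof}

\subsection{A Folding Construction}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Put $\varphi_N\equiv0$, and for $k=N-1,\ldots,1$ define
\[
\psi_k(b):=\frac b5-\frac{\varphi_{k+1}(b)}{100},\qquad\varphi_k(a):=\psi_k^{-1}(1-|a|).
\]
We claim that $\varphi_k$ is even, concave, piecewise affine and $10$-Lipschitz, that $|\varphi_k(0)|\le20$, and that $\varphi_k$ has exactly $2^{N-k}-1$ breakpoints, all in $[-2,2]$.

This holds for $k=N$. Assume it for $k+1$. Then $\psi_k$ is convex with slopes at least $1/10$, and $|\psi_k|\le4/5$ on $[-2,2]$. Its inverse is increasing, concave and $10$-Lipschitz. So $\varphi_k$ is even, concave and $10$-Lipschitz, with $|\varphi_k(0)|\le10|1-\psi_k(0)|\le18$. Its breakpoints are $0$ and the points $\pm(1-\psi_k(b))$, where $b$ is a breakpoint of $\varphi_{k+1}$. These are distinct and lie in $[-2,2]$, which proves the claim.

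Under \eqref{fold}, the state $(a,b,1)$ is feasible at time-step $k\in\{1,\ldots,N-1\}$ exactly when $b\le\varphi_k(a)$. Indeed, by induction the input must satisfy $u\le\varphi_{k+1}(b)$ and $b/5-u/100\le1-|a|$. Such an input exists exactly when $\psi_k(b)\le1-|a|$. In particular, the largest feasible $u_0$ from the state $(0,b,1)$ is $\varphi_1(b)\le20$.

The function $\varphi_1$ has $T=2^{N-1}$ distinct affine pieces. Choose a finite set $\mathcal B$ with $T$ points in each of its $T$ intervals of linearity. Fewer than $T$ affine functions cannot match $\varphi_1$ on $\mathcal B$. Some piece would be missing from the list, and each listed function agrees with that piece at no more than one point.

\smallskip
\emph{First instance.} Use \eqref{fold} with the cost $\bm r^T\bm u+\frac12\|\bm u\|^2$, where $\bm r$ is close to $\bm r^0=(-1,0,\ldots,0)$. From $x_0=0$, the feasible controls form a closed cone on which $u_k\ge20u_{k-1}$ and $u_{N-1}\le0$. Every nonzero point of this cone has $u_0<0$. For $\bm r$ close to $\bm r^0$, the nominal solution is therefore zero, and all rows are active. By Theorem~\ref{thm:main}(d), we may choose $\bm r$ so that every (ND$_k$) holds.

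By Step 3 of Appendix~\ref{app:proof}, the optimal controls from a feasible state near zero minimize the first objective in \eqref{lex}. Here this means that they minimize $\bm r^T\bm u$ over all feasible controls. So $\bm r$ lies in the cone generated by the gradients of the tight rows. There are finitely many such cones, and they are closed. For $\bm r$ close enough to $\bm r^0$, each of them that contains $\bm r$ also contains $\bm r^0$. The optimal controls thus maximize $u_0$. By homogeneity of the constraints,
\[
\pi_0^*(t(0,b,1))=t\varphi_1(b)\qquad\text{for }b\in\mathcal B\text{ and small }t>0 .
\]
Hence $\#\pi_0^*\ge T$.

\smallskip
\emph{Second instance.} Add a separate free input to the right-hand side of each inequality in \eqref{fold}, and collect these inputs in $\bm\eta$. Pad with unused entries of $\bm\eta$ so that $m=4$ at every time-step. Each row now has its own input, so (LI) holds. Use the cost
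\[
\tfrac12(u_0-30\omega)^2+\tfrac\varepsilon2\|\bm u\|^2+\tfrac1{2\varepsilon}\|\bm\eta\|^2 .
\]
The nominal solution is zero, and the policy is positively homogeneous.

Let $u_0^\varepsilon(b)$ be the optimal $u_0$ from $(0,b,1)$. Comparing with a trajectory that has $\bm\eta=0$ and $u_0=\varphi_1(b)$ bounds the optimal cost by $\frac12(30-\varphi_1(b))^2+O(\varepsilon)$. As $\varepsilon\to0$, this gives $\bm\eta\to0$ and $\liminf u_0^\varepsilon(b)\ge\varphi_1(b)$. On the other hand, a fixed dual solution of the LP that maximizes $u_0$ under \eqref{fold} gives $u_0^\varepsilon(b)\le\varphi_1(b)+O(\|\bm\eta\|)$. Thus $u_0^\varepsilon\to\varphi_1$ on $\mathcal B$.

The functions on $\mathcal B$ that can be matched by fewer than $T$ affine functions form a finite union of linear subspaces of $\reals^{\mathcal B}$. This closed set does not contain $\varphi_1$, so it does not contain $u_0^\varepsilon$ for small $\varepsilon$. By homogeneity, $\#\pi_0^*\ge T$ for such $\varepsilon$.
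\end{proof}

\end{document}
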